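# A Short Proof of the Bridge-Anchored Identified Set under Outcome-Model Drift

Claude

*Autonomous unpublished manuscript*

## Summary

When an outcome is missing in a target population and its conditional law may have drifted, bridge outcomes recorded in both the source and the target can anchor a sensitivity analysis. Lee, Jeon and Yang (2026) show that the resulting identified set for the target mean is an interval, that its center is stationary in the sensitivity parameter, and that its half-width has a closed-form leading term. We derive their theorem from one mean-value inequality, which bounds the movement of the shared drift by the bridge mismatch that results from holding it fixed. The proof uses no range argument, no implicit function theorem and no differentiation along the solution path, and it gives explicit remainders. The conclusions conditional on the covariates need only the original assumptions. Averaging them requires an integrability condition that the original proof leaves unstated. We state it, and show by example that the half-width formula can fail without it.

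***Key words:*** Exponential tilting; Parameter orthogonality; Partial identification; Sensitivity analysis; Transportability.

## 1 Introduction

Suppose that an outcome is measured in one cohort and its mean is wanted in another, where only covariates and some intermediate *bridge outcomes* are available. Lee, Jeon and Yang (2026), henceforth LJY, connect the cohorts by an exponential tilt with two coefficients. The residual drift $\kappa$ is a sensitivity parameter. For each $\kappa$, the shared drift $\gamma$ is chosen to reproduce the target bridge mean. Their central result, Theorem 2, describes the target means obtained as $\kappa$ ranges over $[-\bar\kappa,\bar\kappa]$.

Their proof, the only one we know, studies the implicit path $\kappa\mapsto\gamma(\kappa)$. It examines the bridge moment as $\gamma\to\pm\infty$, transfers that analysis to a new base measure, and applies the implicit function theorem. It then differentiates the target mean along the path and under the covariate integral. Our starting point is that a bound on the path is enough. If $\kappa$ moves while $\gamma$ is held fixed, the bridge equation acquires a mismatch. Bridge relevance says that the correction to $\gamma$ is at most a constant times this mismatch, and orthogonality says that the mismatch is of second order. The leading term can therefore be computed with $\gamma$ held fixed.

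This yields three contributions. First, a single estimate delivers continuity, monotonicity for small $\bar\kappa$, the center and the width (Theorem 1). It takes the place of LJY's Lemmas A.3–A.7. Second, the estimate has an explicit constant, so that "small $\bar\kappa$" becomes an inequality. Third, we make precise what the theorem presupposes about averaging, existence of roots and the meaning of the identified set (Remarks 1–3).

The ingredients come from three lines of work. The model, the projection residual, the use of its orthogonality and the Cauchy–Schwarz step in Corollary 2 are LJY's. They build on the tilt sensitivity analyses of Robins, Rotnitzky and Scharfstein (2000) and Steingrimsson et al. (2024); without a bridge, Miao, Zhao and Kang (2025) obtain an averaged conditional variance as the local slope of the mean. Bounding the distance to a root by the residual of the equation is a standard device for strongly monotone equations (Alt and Kolumbán, 1993; Dontchev and Rockafellar, 2009). Finally, the principle that orthogonality allows a nuisance parameter to be held fixed to first order is familiar from Cox and Reid (1987). No result of these papers is assumed below.

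## 2 Setup and Identification

Let $P_0$ and $P_1$ be the laws of the source cohort ($S=0$) and the target cohort ($S=1$). Covariates $X$ and bridges $Z\in\mathbb R^q$ are seen in both, and the outcome $Y$ only in the source. The estimand is $\mu_1=E[Y\mid S=1]$. Statements conditional on $X=x$ are meant for $P_1$-almost every $x$.

### 2.1 The co-drift tilt

The loadings are $t=(Y-m_Y^0)/\sigma$ and $b=\sum_k b_k(Z_k)$. Here $\sigma>0$ is LJY's constant $\sigma_Y^0$, and the centerings may depend on $x$. Put $u=t+b$ and

$$
dP^{\gamma,\kappa}(y,z\mid x)\;\propto\;e^{\gamma u+\kappa s}\,dP_0(y,z\mid x). \tag{1}
$$

The bridge equation is

$$
E^{\gamma,\kappa}[b\mid x]=E_{P_1}[b\mid x]. \tag{2}
$$

At $\kappa=0$ the direction $s$ does not enter. Let $\gamma^\star$ be the root there, mark moments under $P^{\gamma^\star,0}$ by a star, and define

$$
s=t-E^\star[t\mid Z,X].
$$

Since $E^\star[s\mid Z,X]=0$, while $b$ and $Y-\sigma s$ are functions of $(Z,X)$,

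$$
\operatorname{Cov}^\star(b,s\mid x)=0,\qquad
v(x):=\operatorname{Cov}^\star(Y,s\mid x)=\sigma\operatorname{Var}^\star(s\mid x). \tag{3}
$$

### 2.2 Assumptions

Let $\Gamma$ be a compact interval and $\Theta=\Gamma\times[-\bar\kappa,\bar\kappa]$.

**Assumption 1 (Bridge relevance).** For each $|\kappa|\le\bar\kappa$, the interval $\Gamma$ contains a root $\gamma(\kappa;x)$ of (2), with $\gamma(0;x)=\gamma^\star$. For some $\varepsilon>0$, we have $\operatorname{Cov}^{\gamma,\kappa}(b,u\mid x)\ge\varepsilon$ throughout $\Theta$.

**Assumption 2 (Overlap and integrability).** We have $0<P(S=1\mid X)<1$ almost surely, and $E_{P_0}[e^{\gamma u+\kappa s}(1+t^2+b^2+s^2)\mid x]$ is finite on an open set $\mathcal N\supset\Theta$.

These are the hypotheses of LJY's Theorem 2, except that they bound the covariance for each $b_k$ separately. Summing their bounds gives ours. A common root of the coordinatewise bridge equations also solves (2), so that formulation is covered as well.

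### 2.3 Identified set under imperfect co-drift

Write

$$
m(\kappa;x)=E^{\gamma(\kappa;x),\kappa}[Y\mid x],\qquad \mu_1(\kappa)=E_{P_1}[m(\kappa;X)].
$$

As in LJY, the identified set is taken relative to the bridge equation. It is the set $\mathcal I$ of target means generated by the laws (1) that satisfy (2), with $\gamma=\gamma(x)\in\Gamma$ and $|\kappa|\le\bar\kappa$. Its width is $W(\bar\kappa)$.

**Theorem 1 (Identified set and irreducible core).** *Under Assumptions 1 and 2, the root $\gamma(\kappa;x)$ is unique in $\Gamma$ and equals $\gamma^\star+O(\kappa^2)$, so that $\partial_\kappa\gamma(0;x)=0$. Moreover, there is a finite $C(x)$ such that, for all $\kappa,\kappa'\in[-\bar\kappa,\bar\kappa]$,*

$$
\big|m(\kappa;x)-m(\kappa';x)-v(x)(\kappa-\kappa')\big|
\le C(x)\max(|\kappa|,|\kappa'|)\,|\kappa-\kappa'|. \tag{4}
$$

*Take $C(x)$ to be the least such constant. Suppose that (4) can be averaged, in the sense that $m(0;X)$, $v(X)$ and $C(X)$ are $P_1$-integrable. Put $\bar C=E_{P_1}[C(X)]$ and*

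$$
V=E_{P_1}[\operatorname{Cov}^\star(Y,s\mid X)]=\sigma E_{P_1}[\operatorname{Var}^\star(s\mid X)].
$$

*(i) The map $\kappa\mapsto\mu_1(\kappa)$ is Lipschitz, and*

$$
\mathcal I=\{\mu_1(\kappa):|\kappa|\le\bar\kappa\}=\big[\min_\kappa\mu_1(\kappa),\ \max_\kappa\mu_1(\kappa)\big].
$$

*This equals $[\mu_1(-\bar\kappa),\mu_1(\bar\kappa)]$ if $\partial_\kappa\mu_1$ does not change sign. That is the case whenever $\bar C\bar\kappa\le V$, and so for all sufficiently small $\bar\kappa$.*

*(ii) The benchmark $\mu_1(0)$ is the point-identified mean under $\kappa=0$, and $\partial_\kappa\mu_1(0)=V$. Both the midpoint of $\mathcal I$ and $\{\mu_1(-\bar\kappa)+\mu_1(\bar\kappa)\}/2$ lie within $\bar C\bar\kappa^2$ of $\mu_1(0)$, and*

$$
\big|\tfrac12W(\bar\kappa)-\bar\kappa V\big|\le\bar C\bar\kappa^2. \tag{5}
$$

Reducing $\bar\kappa$ cannot increase $\bar C$, so these errors are $O(\bar\kappa^2)$. The term $\bar\kappa V$ is the irreducible core. It is determined by $\bar\kappa$, $\sigma$ and a population residual variance, and involves neither a sample size nor the precision of an estimate of $\gamma^\star$.

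*Proof sketch; full proof in Web Appendix A.* Let $B(\gamma,\kappa)$ be the left side of (2). It takes the same value at any two solutions $(\gamma,\kappa)$ and $(\gamma',\kappa')$, and $\partial_\gamma B\ge\varepsilon$. Hence

$$
\varepsilon|\gamma-\gamma'|\le|B(\gamma',\kappa)-B(\gamma',\kappa')|.
$$

Only $\kappa$ varies on the right, and by (3) that variation is of second order near the benchmark. So $\gamma$ may be held fixed, in which case the outcome mean has slope $v$ at the benchmark. This gives (4), and both parts are read off from its average. ∎

The remaining assertions of LJY's Theorem 2 are contained in two corollaries.

**Corollary 1 (Gaussian and binary instances).** *Suppose that $(Y,Z)\mid x$ is normal under $P_0$ with covariance free of $x$, that $b$ is affine, and that $\sigma^2=\operatorname{Var}_{P_0}(Y\mid x)$. Then $\gamma(\kappa;x)\equiv\gamma^\star$, the map $\mu_1(\cdot)$ is affine, $\mathcal I$ is centered exactly at $\mu_1(0)$, and*

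$$
W(\bar\kappa)=2\bar\kappa\,\sigma\,(1-R^2_{Y\mid Z,X}).
$$

*If instead $Y$ is binary and $t=Y$, then $v(x)=E^\star[p(1-p)\mid x]$, where $p=E^\star[Y\mid Z,X]$.*

**Corollary 2 (Multi-directional residual drift).** *Put $\|r\|^2=E_{P_1}\{E^\star[r^2\mid X]\}$. Let $r$ satisfy $E^\star[r\mid Z,X]=0$ and $\|r\|\le\|s\|$. Suppose that the hypotheses of Theorem 1 hold with $r$ replacing $s$ in (1) and $\operatorname{Cov}^\star(Y,r\mid x)$ replacing $v(x)$. Then the target mean along $r$ obeys*

$$
|\mu_1^r(\kappa)-\mu_1(0)|\le|\kappa|V+\bar C_r\kappa^2 .
$$

*Thus no such direction leaves $\mathcal I$ at first order. For any class of such directions that contains $s$ and has bounded $\bar C_r$, the union of the identified sets contains $\mathcal I$ and extends beyond it by $O(\bar\kappa^2)$.*

*Remark 1 (Scope of the averaging condition).* LJY differentiate and expand under $E_{P_1}$ without stating a condition that permits it. Some condition is necessary: in Example B.1 all their assumptions hold and $\mu_1(\kappa)$ and $V$ are finite, yet $W(\bar\kappa)/\bar\kappa\to\infty$.

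Integrability of $m(0;X)$ and $v(X)$ is needed merely to state the theorem. The usual justification for the expansion would add an integrable bound on $\sup_\kappa|\partial_\kappa^2m(\kappa;X)|$. This supremum dominates $C(X)$, so we ask for no more than that. Provided $\mu_1(0)$ exists, the condition is automatic in the Gaussian instance, for finitely supported $X$, and for bounded $t$ and $b$. Section A.4 gives a general moment criterion.

*Remark 2 (Existence of the root).* Existence is a hypothesis of LJY's theorem, since their relevance assumption places the roots in $\Gamma$. Their appendix also argues for it from positive relevance and a target bridge mean interior to the source range. That implication is false in general (Example B.2), so we keep the hypothesis and omit the argument.

*Remark 3 (Meaning of the identified set).* Equation (2) matches the conditional bridge mean. Requiring in addition that $\gamma$ be constant in $x$, or that the whole bridge law be matched, selects a subset of $\mathcal I$. The subset can be proper (Example B.3), so the equality in part (i), here as in LJY, must be read relative to (2).

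## 3 Discussion

The theorem rests on two facts about the tilted bridge mean. It increases in $\gamma$ at a rate bounded away from zero, and it is flat in $\kappa$ at the benchmark. Comparing two solutions of the bridge equation turns these facts into (4). Because (4) is an inequality between values, passing from covariate strata to the target population takes only an integration. Estimation and inference, which LJY treat in separate theorems, are outside the scope of this note.

## Web Appendix A: Proofs of the Identification Results

### A.1 Tilted moments

Fix $x$, drop it from the notation, and put

$$
B(\gamma,\kappa)=E^{\gamma,\kappa}[b],\qquad M(\gamma,\kappa)=E^{\gamma,\kappa}[Y].
$$

These functions are smooth on $\mathcal N$, for the usual exponential-family reason. Near the center of a closed square in $\mathcal N$, the function $|u|^j|s|^ke^{\gamma u+\kappa s}$ is bounded by a constant times the sum of the exponentials at the four corners. Assumption 2 therefore permits differentiating $E_{P_0}[he^{\gamma u+\kappa s}]$ under the integral to any order, for $h\in\{1,b,Y\}$.

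By the quotient rule, the $\gamma$- and $\kappa$-derivatives of $E^{\gamma,\kappa}[h]$ are the tilted covariances of $h$ with $u$ and with $s$. Assumption 1 and (3) thus read

$$
\partial_\gamma B\ge\varepsilon\ \text{ on }\Theta,\qquad
\partial_\kappa B(\gamma^\star,0)=0,\qquad
\partial_\kappa M(\gamma^\star,0)=v. \tag{A.1}
$$

Let $K=K(x)$ be the largest absolute value of a first or second partial derivative of $B$ or $M$ on the compact rectangle $\Theta$. Put $\lambda=1+K/\varepsilon$.

### A.2 Proof of Theorem 1 (identified set and irreducible core)

**The conditional estimate.** Let $(\gamma,\kappa)$ and $(\gamma',\kappa')$ be solutions of (2) in $\Theta$. Put $a=\max(|\kappa|,|\kappa'|)$ and $d=|\kappa-\kappa'|$. Since $\partial_\gamma B\ge\varepsilon$ and $B(\gamma,\kappa)=B(\gamma',\kappa')$,

$$
\varepsilon|\gamma-\gamma'|\le|B(\gamma',\kappa)-B(\gamma,\kappa)|=|B(\gamma',\kappa)-B(\gamma',\kappa')|. \tag{A.2}
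$$

The right side is at most $Kd$. Taking $d=0$ proves uniqueness. Applying the same bound to the solutions $(\gamma^\star,0)$ and $(\gamma',\kappa')$ gives $|\gamma'-\gamma^\star|\le Ka/\varepsilon$.

The segment from $(\gamma',\kappa')$ to $(\gamma',\kappa)$ therefore stays within $\ell^1$-distance $\lambda a$ of $(\gamma^\star,0)$. On that segment, (A.1) and the bound on second derivatives give

$$
|\partial_\kappa B|\le K\lambda a,\qquad|\partial_\kappa M-v|\le K\lambda a .
$$

Inserting the first bound in (A.2) yields $|\gamma-\gamma'|\le K\lambda ad/\varepsilon$. At $\kappa'=0$ this says $\gamma(\kappa)=\gamma^\star+O(\kappa^2)$. Passing through the point $(\gamma',\kappa)$ and using the second bound,

$$
|M(\gamma,\kappa)-M(\gamma',\kappa')-v(\kappa-\kappa')|
\le K|\gamma-\gamma'|+K\lambda ad\le K\lambda^2ad .
$$

This is (4), with

$$
C(x)\le K(x)\{1+K(x)/\varepsilon\}^2. \tag{A.3}
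$$

**Averaging.** The root is measurable in $x$, because for $g\in\Gamma$ we have $\gamma(\kappa;x)\le g$ exactly when $B(g,\kappa;x)\ge E_{P_1}[b\mid x]$. Hence $m$ is measurable, and so is $C$, as a supremum over rational pairs $\kappa\ne\kappa'$. Integrating (4),

$$
|\mu_1(\kappa)-\mu_1(\kappa')-V(\kappa-\kappa')|\le\bar C\max(|\kappa|,|\kappa'|)\,|\kappa-\kappa'|. \tag{A.4}
$$

In particular $\mu_1(\cdot)$ is Lipschitz and $\partial_\kappa\mu_1(0)=V$.

**Part (i).** By uniqueness, each $\kappa$ contributes exactly one admissible law, and its mean is $\mu_1(\kappa)$. So $\mathcal I$ is the continuous image of $[-\bar\kappa,\bar\kappa]$, which is the stated interval.

If $V=0$, then $s=0$ almost surely, $\mu_1(\cdot)$ is constant and $\bar C=0$, and the remaining claims are immediate. Suppose $V>0$. A Lipschitz function whose derivative does not change sign is monotone, and here it is nondecreasing because its slope at zero is $V$. Its extremes are then at $\pm\bar\kappa$. Finally, (A.4) bounds every difference quotient below by $V-\bar C\bar\kappa$, which gives the stated criterion.

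**Part (ii).** Under $\kappa=0$ the only admissible law is $P^{\gamma^\star,0}$, so the target mean is $\mu_1(0)$. Setting $\kappa'=0$ in (A.4) shows that $\mu_1(\kappa)$ is uniformly within $\bar C\bar\kappa^2$ of the nondecreasing affine function $\mu_1(0)+V\kappa$. Consequently $\max_\kappa\mu_1(\kappa)$ and $\mu_1(\bar\kappa)$ are both within $\bar C\bar\kappa^2$ of $\mu_1(0)+V\bar\kappa$. Likewise $\min_\kappa\mu_1(\kappa)$ and $\mu_1(-\bar\kappa)$ are both within that distance of $\mu_1(0)-V\bar\kappa$. Half-sums give the claims about midpoints, and the half-difference gives (5). ∎

### A.3 Proofs of the corollaries

**Corollary 1.** A linear tilt preserves normality and the covariance matrix. Under $P^{\gamma^\star,0}(\cdot\mid x)$, the residual $s$ is therefore $N(0,1-R^2)$ and independent of $Z$, where $R^2=R^2_{Y\mid Z,X}$. A further tilt by $e^{\kappa s}$ leaves the law of $Z$ unchanged and moves the mean of $s$ to $\kappa(1-R^2)$. Hence $\gamma^\star$ solves (2) for every $\kappa$. Since $Y-\sigma s$ is a function of $(Z,X)$,

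$$
m(\kappa;x)=m(0;x)+\kappa\sigma(1-R^2).
$$

So $C\equiv0$, and the Gaussian claims follow. In the binary case $\sigma=1$ and $\operatorname{Var}^\star(Y\mid Z,X)=p(1-p)$, so (3) gives the formula. ∎

**Corollary 2.** Beyond Assumptions 1 and 2, the proof of (4) used only that the direction is uncorrelated with $b$ at the benchmark. Hence (A.4) holds along $r$, with slope

$$
V_r=E_{P_1}[\operatorname{Cov}^\star(Y,r\mid X)]=\sigma E_{P_1}\{E^\star[sr\mid X]\}.
$$

By Cauchy–Schwarz, $|V_r|\le\sigma\|s\|\,\|r\|\le\sigma\|s\|^2=V$. Set $\kappa'=0$ to obtain the displayed bound. The last claim follows because the endpoints of $\mathcal I$ are $\mu_1(0)\pm V\bar\kappa+O(\bar\kappa^2)$. ∎

### A.4 A moment criterion for Remark 1

Suppose that $m(0;X)$ is integrable. By (A.3) and $v\le K$, the averaging condition holds if $E_{P_1}[K(X)^3]<\infty$. This is automatic when $X$ has finite support.

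In general, the first and second derivatives of $B$ and $M/\sigma$ are tilted mixed central moments of $t,b,u,s$, of orders two and three. Hölder's inequality gives $K\le c(1+T)$, where $c$ depends only on $\sigma$ and

$$
T(x)=\sup_{\Theta}E^{\gamma,\kappa}\big[|t|^3+|b|^3+|s|^3\mid x\big].
$$

It is therefore enough that $E_{P_1}[T(X)^3]<\infty$. If $t$ and $b$ are bounded, so are $s$ and $T$.

## Web Appendix B: Examples Delimiting the Theorem

These examples support Remarks 1–3 and are not used in the proof. In each, $S$ is a fair coin independent of $(X,Y,Z)$, so $P_1=P_0$ and $\gamma^\star=0$.

### B.1 The averaging condition cannot be omitted

Let $P(X>x)=x^{-3/2}$ for $x\ge1$. Given $X=x$, let $U$ equal each of $\pm x$ with probability $1/(2x^2)$, and $0$ otherwise. Let $Z\sim N(0,1)$ be independent of $(X,U)$, and put $Y=Z+U$. The standardized loadings are $t=Y/\sqrt2$ and $b=Z$. Thus $s=U/\sqrt2$ and $V=1/\sqrt2$.

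Under every tilt, $Z$ and $U$ remain independent given $x$, and $Z\sim N(c\gamma,1)$ with $c=1+1/\sqrt2$. The relevance covariance is $c$, and the root is always $0$. Assumptions 1 and 2 therefore hold with $\Gamma=[-1,1]$ and any $\bar\kappa$. Writing $k=\kappa V$,

$$
m(\kappa;x)=\frac{x\sinh(kx)}{x^2-1+\cosh(kx)} .
$$

This is odd in $\kappa$, positive for $\kappa>0$, and at most $x$ in absolute value. In particular $\mu_1(\kappa)$ is finite.

For $k>0$ and $x\ge k^{-3/2}$, the number $y=kx$ satisfies $y\ge k^{-1/2}$ and $x\le y^3$. For all small $k$ it follows that

$$
\frac{m(\kappa;x)}{x}\ge\frac{\sinh y}{y^6+\cosh y}\ge\frac12,
\qquad\text{so}\qquad
\mu_1(\kappa)\ge\tfrac12E\big[X\,\mathbf 1\{X\ge k^{-3/2}\}\big]=\tfrac32k^{3/4}.
$$

For small $\bar\kappa$ the half-width is thus at least $\tfrac32(\bar\kappa V)^{3/4}$, which is not $\bar\kappa V+O(\bar\kappa^2)$.

### B.2 Positive relevance does not guarantee a root

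With no covariates, let $(Y,Z)$ be uniform on $(0,0),(1,0),(0,1)$, and take $t=Y$ and $b=Z$. At these points $s=-\tfrac12,\tfrac12,0$, and the tilt weights are $e^{-\kappa/2},e^{\gamma+\kappa/2},e^\gamma$.

The relevance covariance is the product of the tilted probabilities of $(0,0)$ and $(0,1)$, so it is bounded away from zero on every compact rectangle. The target bridge mean $1/3$ is interior to $[0,1]$. Nevertheless, (2) reads

$$
e^\gamma(2-e^{\kappa/2})=e^{-\kappa/2},
$$

which has no solution for $\kappa\ge2\log2$.

### B.3 Matching the whole bridge law can shrink the set

With no covariates, let $Z$ be uniform on $\{-1,0,1\}$. Put $Y=0$ when $Z=0$, and let $Y$ be an independent fair sign otherwise. Take $t=Y$ and $b=Z$, so that $s=Y$.

The tilted mean of $Z$ has the sign of $\gamma$, so the root is always $0$. The relevance covariance is $2/3$ at the origin, so the assumptions hold on a small rectangle. Here

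$$
\mu_1(\kappa)=\frac{2\sinh\kappa}{1+2\cosh\kappa},\qquad
P^{0,\kappa}(Z=0)=\frac1{1+2\cosh\kappa}.
$$

Thus $\mathcal I$ has positive width, whereas only $\kappa=0$ reproduces the observed probability $P_1(Z=0)=1/3$.
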